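\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\normalsize\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}
\def\mc{\mathcal}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{B.\arabic{alem}}

\begin{document}

\begin{center}
\textbf{Estimating Long-Term Individualized Treatment Regimes\\ from Short Crossover Trials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In chronic disease, precision medicine calls for regimes that keep adjusting treatment to a patient's own responses. Crossover trials carry the information needed to build such regimes, but a trial is usually much shorter than the course of care. We determine how far a trial with $n$ patients and $p$ periods can be extrapolated. Responses are binary, and each patient has her own treatment and carryover effects, with no form assumed for their joint distribution. Over a horizon of $H$ periods, the minimax loss in value relative to the optimal regime is of order $\sqrt H\exp\{-\Theta(\Lambda)\}$, where, for $p\le H$ and $n\le\ee^H$,
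\[
\Lambda=(p/H)\min\{p,\ \log_+(n/n_0)\}
\]
and $n_0$ is the number of covariate strata times an explicit power of $H$. One fixed treatment sequence attains the upper bound, and the lower bound covers all adaptive designs. Thus a trial can support horizons up to the square of its length and no further, and each additional multiple of its length multiplies the required enrollment. The transition is complete: when $p\min\{p,\log(2n)\}=o(H)$, the minimax loss is asymptotically the same as with no trial, constant included. We also prove that a parallel trial of any size and duration leaves a loss of order $\sqrt H$.
\end{abstract}

\section{Introduction}

Patients with the same diagnosis often respond differently to the same treatment. An individualized treatment regime (ITR) uses what is known about a patient to choose her treatment, and a central task of precision medicine is to estimate the regime with the best mean outcome \citep{qian,zhao}. In a chronic condition the choice is made many times. The regime may then use the patient's earlier responses as well as her baseline covariates \citep{murphy}. To do this well, one must know what a response to one treatment predicts about the same patient's response to another.

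Crossover trials and series of N-of-1 trials measure this association \citep{zucker,senn}. \citet{nguyen} argued that crossover designs are especially suited to precision medicine. They showed how to estimate a single-stage ITR from a $2\times2$ trial with carryover, and they named larger designs as an open direction. For a single decision, however, the first period already identifies the optimal rule, so crossing over can only add precision. The design becomes indispensable when responses guide later treatment. That use raises a difficulty. A trial lasts $p$ periods, while care lasts $H$ periods, and $H$ may be far larger than $p$. The optimal regime acts on histories longer than any the trial has recorded.

Several lines of work bear on this problem. \citet{shi} and \citet{jiang} study average effects in crossover trials with carryover. \citet{luckett} estimate long-horizon regimes under a Markov assumption on the observed state, which generally fails when patients have persistent unobserved effects. In the bandit literature, \citet{kveton} and \citet{simchowitz} learn a prior for a given algorithm such as Thompson sampling. \citet{rimon} compete with the optimal regime when the parameters of the training tasks are observed, and \citet{kwon} do so from full-length episodes when there are finitely many latent types. The closest results on short records concern a population of coins, each tossed $p$ times. \citet{tian} and \citet{vinayak} show that the distribution of the biases can be estimated in Wasserstein distance at the rate $\max\{1/p,(p\log n)^{-1/2}\}$, for $p$ up to a small power of $n$. \citet{bogdanov} show that exchangeable bit strings whose laws agree on $p$ coordinates nearly agree on almost $p^2$ coordinates. Logarithmic extrapolation also occurs in predicting unseen species \citep{orlitsky}.

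To our knowledge, no earlier result says how short a trial may be if it is to yield a nearly optimal long-term regime. A clinician with no trial data can already come within $O(\sqrt H)$ of the optimum by experimenting on the patient herself \citep{audibert}, so the target is a loss of $o(\sqrt H)$. The generic bound on the error in value is $H^{3/2}$ times the Wasserstein error. Combined with the rates above, it asks for $p\gg H$ and gives no extrapolation at all. In this paper we give necessary and sufficient conditions on $(n,p,H)$, for any fixed number of treatments and order of carryover. We also bound the loss on both sides, with exponents that match up to constant factors.

For a clinical example, take the feeding trial analyzed by \citet{nguyen}, in which adolescents received a high fiber and a high sugar diet on two visit days. A dietary program would make such a choice every day for years and could use the daily reports of satiety. Our results describe how the number of study days and participants must grow with the duration of the program.

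Section 2 introduces the model and the estimator, and Section 3 states the theorems. Section 4 draws out their consequences for trial design, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Methodology}

We first set out the decision problem and the existing approaches to it. We then describe the proposed estimator.

\subsection{Setting and Existing Methods}

There are $K\ge2$ treatments, and carryover lasts $m\ge0$ periods. Let $A_t$ be the treatment in period $t$. Patients start on a standard treatment, so $A_t=1$ for $t\le0$. The \emph{window} $W_t=(A_{t-m},\ldots,A_t)$ takes $d=K^{m+1}$ values. Each patient has an observed covariate stratum $X\in\{1,\ldots,S\}$ and an unobserved \emph{profile} $\theta\in\Theta=[\kappa,1-\kappa]^d$, where $\kappa\in(0,1/4]$ is fixed. Given $X$, $\theta$, the past and the current treatment,
\begin{equation}
Y_t\sim\mathrm{Bernoulli}(\theta_{W_t}).\label{model}
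\end{equation}
The distribution $G$ of $(X,\theta)$ is unknown and arbitrary. Subject effects, treatment effects, carryover effects and their interactions may therefore all vary from patient to patient.

A regime $D$ chooses $A_t$, possibly at random, from $X$ and the patient's earlier treatments and responses. Its value is $\mc V_G(D)=E[Y_1+\cdots+Y_H]$. A trial follows $n$ independent patients from $G$ for $p$ periods each. Its design may assign each treatment using anything observed so far on any participant. An estimator $\widehat D$ maps the trial data to a regime for a new patient. We study the minimax loss
\[
\mc R(n,p,H)=\inf_{\text{design},\,\widehat D}\ \sup_G\ \Big\{\max_D\mc V_G(D)-E\,\mc V_G(\widehat D)\Big\}.
\]
The benchmark knows the population $G$, but it does not know the new patient's profile.

When $H=1$, this is the single-stage problem treated by outcome weighted learning and its crossover version \citep{zhao,nguyen}. Bandit algorithms address the other extreme, in which $H$ is large and there is no trial. Write $\mc R_0(H)$ for the minimax loss with no trial. It is of order $\sqrt H$, as also follows from the results below.

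Throughout, $c$ and $C$ denote positive constants that depend only on $(K,m,\kappa)$ and may change from one occurrence to the next.

\subsection{Crossover Local Moment Learning}

Regard the $d$ windows as the edges of a directed graph on $v=K^m$ vertices, with $(a_0,\ldots,a_m)$ leading from $(a_0,\ldots,a_{m-1})$ to $(a_1,\ldots,a_m)$. This is the de Bruijn graph. It is Eulerian and Hamiltonian, and any vertex can be reached in $m$ steps. A treatment sequence is a walk, and a simple cycle $\Gamma$ is a periodic treatment schedule \citep[cf.][]{ortner}. Let $\mc C$ be the set of simple cycles and let $\theta(\Gamma)$ be the mean of $\theta_e$ over $e\in\Gamma$. Define the best long-run response rate and the \emph{gaps} by
\[
g(\theta)=\max_{\Gamma\in\mc C}\theta(\Gamma),\qquad
\Delta_\Gamma(\theta)=g(\theta)-\theta(\Gamma),\qquad
\Delta_e(\theta)=\min_{\Gamma\ni e}\Delta_\Gamma(\theta).
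\]
Let $\Delta_{(2)}(\theta)$ be the second smallest of the $\Delta_\Gamma(\theta)$, counted with multiplicity. For a regime $D$ within one stratum, put
\[
L=\sum_{t=1}^H\{g(\theta)-\theta_{W_t}\},\qquad r_D(\theta)=E_\theta^D[L].
\]
A general regime is a list $(D_1,\ldots,D_S)$, and we write $r_D(G)=E_G[r_{D_X}(\theta)]$. Since $\mc V_G(D)=HE_G[g(\theta)]-r_D(G)$, maximizing value is the same as minimizing $r_D(G)$.

The first ingredient of the method is a modification $D^\sharp$ of an arbitrary regime $D$, which we call its \emph{screened} version. It begins with a short run-in that discards clearly inferior schedules. It consults $D$ only if several schedules remain, and it abandons $D$ if $D$ uses the discarded ones too often.

\begin{lem}\label{screen}
There is a constant $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and every $D$, there is a regime $D^\sharp$ with the following properties for all $\theta\in\Theta$.
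\begin{enumerate}
\item[(a)] $r_{D^\sharp}(\theta)\le\bar r+C\eps(|\bar r|+\sqrt H)$, where $\bar r=E_\theta^D[\min(L,C\eps^{-3}\sqrt H)]$. In particular, $r_{D^\sharp}(\theta)\le(1+C\eps)r_D(\theta)+C\eps\sqrt H$.
\item[(b)] $E_\theta^{D^\sharp}[L^2]\le C\eps^{-6}H$.
\item[(c)] $|r_{D^\sharp}(\theta)|\le C\eps\sqrt H$ whenever $\Delta_{(2)}(\theta)>4\eps^{-2}/\sqrt H$.
\end{enumerate}
\end{lem}

Taking $\eps=\eps_0$ and any $D$ gives a regime with $E_\theta[L^2]\le CH$ for all $\theta$. We call it the \emph{default regime}. By (a), little is lost by searching only over screened regimes. By (b), their values differ on the scale $\sqrt H$ rather than $H$. By (c), they differ appreciably only for patients whose best schedules are nearly tied.

The second ingredient is that a value function, although a polynomial of degree $H$ in $\theta$, is very close to a polynomial of degree about $\sqrt H$. Such a polynomial can be estimated without bias from about $\sqrt H$ periods. To control the variance, we center the estimate using a pilot half of each patient's record. This device is taken from the local moment matching of \citet{han}.

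Suppose $p\le H$, ignoring any further periods. Let $q=\lfloor p/(2d)\rfloor$ and
\begin{equation}
B=\eps^{-7}\sqrt H,\qquad\tau=\eps^{-7}\sqrt{H/q},\qquad\Omega^2=32\log(1/\eps).\label{tuning}
\end{equation}
Lemma \ref{cells} partitions the near ties $\mc T=\{z\in\Theta:\Delta_{(2)}(z)\le\tau/\sqrt H\}$ into cells, each labeled by a center $z$. Fix a reference regime $\bar D$. For each $D$ and each center $z$, Appendix B constructs a polynomial $Q_{D,z}$ that approximates $r_{D^\sharp}-r_{\bar D^\sharp}$ near $z$. These polynomials do not depend on the data.

\begin{algorithm}[h]
\caption{Crossover local moment learning}
Give every participant $2q$ repetitions of an Euler circuit, so that each window is observed $2q$ times.\\
For participant $i$, let $Z_i$ be the vector of response rates in the first $q$ circuits, clipped to $\Theta$.\\
If $Z_i\notin\mc T$, set $\phi_i(D)=0$. Otherwise let $z$ be the center of its cell and expand $Q_{D_{X_i},z}$ in powers of $\theta-z$. Obtain $\phi_i(D)$ by replacing each $(\theta_e-z_e)^j$ with $U_{e,j}$, the average of $\prod_{t\in I}(Y_t-z_e)$ over all sets $I$ of $j$ periods with window $e$ in the last $q$ circuits.\\
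Minimize $n^{-1}\sum_i\phi_i(D)$ over the finitely many nonrandomized regimes, and return the screened version of the minimizer.
\end{algorithm}

\section{Theoretical Results}

In this section we bound the minimax loss from above and below. Let $\bar p=\min(p,H)$, and define
\[
\nu=\frac{K^{m+1}+K^m-1}{4},\qquad
\ell=\max\Big\{0,\ \log\frac{n}{SH^\nu}\Big\},\qquad
\Lambda=\frac{\bar p}{H}\min(\bar p,\ell).
\]

\begin{thm}\label{main}
There are positive constants $c,C,c_1,H_0$, depending only on $(K,m,\kappa)$, for which the following hold.
\begin{enumerate}
\item[(i)] For all $n,p,H,S$,
\[
\mc R(n,p,H)\le C\sqrt H\,\ee^{-c\Lambda}.
\]
The bound is attained by Algorithm 1 with $\eps=\ee^{-c\Lambda}$, or by the default regime when $\Lambda$ is below a constant.
\item[(ii)] If $H\ge H_0$, and either $n\le\ee^H$ or $p\le c_1H$, then
\[
\mc R(n,p,H)\ge c\sqrt H\,\ee^{-C\Lambda}.
\]
\end{enumerate}
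\end{thm}

No logarithmic factors separate the two bounds, so they give an exact criterion for consistency.

\begin{cor}\label{iff}
Let $H\to\infty$, with $n\le\ee^H$, $p$ and $S$ depending on $H$ in any way. Then $\mc R(n,p,H)/\mc R_0(H)\to0$ if and only if
\[
\frac{p}{\sqrt H}\to\infty\qquad\text{and}\qquad\frac{\min(p,H)}{H}\,\log\frac{n}{SH^\nu}\to\infty.
\]
\end{cor}

One might still hope that a shorter trial removes some fixed fraction of the loss. It does not.

\begin{thm}\label{nothing}
If $H\to\infty$ and $p\min\{p,\log(2n)\}/H\to0$, then $\mc R(n,p,H)/\mc R_0(H)\to1$.
\end{thm}

Finally, long follow-up is no substitute for crossing over. Let $\mc R_{\mathrm{par}}$ be the minimax loss over designs in which each participant stays on the treatment she receives in period 1.

\begin{thm}\label{parallel}
There are constants $c,H_0>0$ such that $\mc R_{\mathrm{par}}(n,p,H)\ge c\sqrt H$ for all $n$, all $p$ and all $H\ge H_0$.
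\end{thm}

Lemma \ref{screen} is proved in Appendix A, Theorem \ref{main}(i) in Appendix B, and the lower bounds in Appendix C.

\section{Implications for Trial Design}

Consider two diets $A$ and $B$, carryover of one period, and a fixed number of strata. Then $\nu=5/4$, and Algorithm 1 gives every participant the sequence $ABBA\,ABBA\cdots$. Table \ref{tab} applies Corollary \ref{iff} to this case.

\begin{table}[h!]
\centering
\caption{Enrollment that is necessary and sufficient for a loss of $o(\sqrt H)$ when $K=2$ and $m=1$.}\label{tab}
\begin{tabular}{ll}
\hline
Trial & Enrollment\\
\hline
Parallel, any duration & none suffices\\
Crossover, $p=O(\sqrt H)$ & none suffices\\
Crossover, $p\asymp H^a$ with $1/2<a<1$ & $\log n\gg H^{1-a}$\\
Crossover, $p\asymp H/\log H$ & $\log n\gg\log H$\\
Crossover, $p$ at least a fixed fraction of $H$ & $n\gg H^{5/4}$\\
\hline
\end{tabular}
\end{table}

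Three conclusions hold for every $K$ and $m$. First, patients can replace periods, but only at an exponential rate: for a given small relative loss, the required value of $\log\{n/(SH^\nu)\}$ is of order $H/\bar p$. Second, this exchange stops at $p\asymp\sqrt H$, where the obstacle is identification rather than sampling error. Third, response-adaptive allocation can improve the exponent in Theorem \ref{main} by at most a constant factor over one fixed sequence.

\section{Discussion}

Theorems \ref{main} and \ref{parallel} give a precise sense in which crossover designs are uniquely suited to precision medicine, as \citet{nguyen} suggested. A crossover trial can recover a nearly optimal response-guided regime, even with patient-specific carryover and even over a horizon much longer than the trial. A parallel trial cannot.

The results have limits. The constants in the two exponents of Theorem \ref{main} do not match, and we have not tracked their dependence on $K$ and $m$. Model (\ref{model}) has binary responses, finitely many strata, a known order of carryover and no period effects. Some assumption of stability over time is unavoidable if one is to extrapolate. The lower bounds are worst-case statements. They use populations in which fine features of a patient's response rates predict her best treatment, and a parametric or smoothness assumption on $G$ could permit shorter trials. Algorithm 1 searches over all regimes and is not computationally efficient, and we report no simulations. Efficient versions, continuous outcomes and serial dependence within a profile are natural next steps.

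\section*{Appendix}

\subsection*{Appendix A}

Auxiliary symbols are local to each proof, and ``cycle'' means simple cycle. The loss of a stretch of periods is the sum of $g(\theta)-\theta_{W_t}$ over that stretch. Erasing cycles as they close decomposes any walk into cycles and fewer than $v$ leftover edges. Each cycle $\Gamma$ contributes $|\Gamma|\Delta_\Gamma\ge0$ to the loss. Hence every stretch has loss at least $-v$. If $N_e$ is the number of uses of edge $e$, then also
\begin{equation}
\sum_eN_e\Delta_e(\theta)\le L+2v.\label{visits}
\end{equation}
Moving to $\Gamma$ and following it for $t$ periods has loss $t\Delta_\Gamma+O(1)$.

\medskip
\noindent\textit{Proof of Lemma \ref{screen}.} If $\eps^2\sqrt H\le4$, take $D^\sharp=D$. Then $|L|\le H\le4\eps^{-2}\sqrt H$ gives (a) and (b), and (c) is vacuous. Otherwise $\eps\sqrt H\ge1$, and we choose the integer $k^*$ so that
\[
\eps^{-2}/\sqrt H\le u:=2^{-k^*}<2\eps^{-2}/\sqrt H.
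\]

The run-in follows the elimination scheme of \citet{auer}. Initially all cycles are active. In round $k=1,\ldots,k^*$, traverse each active cycle $n_k=\lceil C4^k\log(H/4^k)\rceil$ times. Drop the cycles whose mean response in this round is more than $2^{-k}$ below the largest. Call the round \emph{accurate} if all these means are within $2^{-k}/4$ of their expectations. By Hoeffding's inequality, round $k$ is inaccurate with probability at most $(4^k/H)^2$. The run-in takes at most $C\eps^4H\log(1/\eps)\le H/2$ periods if $\eps_0$ is small.

If one cycle remains, $D^\sharp$ follows it to the end. Otherwise $D^\sharp$ returns to the initial vertex and runs $D$ as if the patient were new. Whenever the walk of $D$ closes a cycle that was dropped in round $k$, add $2^{-k}$ to a counter. If the counter exceeds $uH/\eps$, interrupt $D$ and follow an active cycle to the end.

Suppose rounds $1,\ldots,k$ are accurate. Then no best cycle has been dropped, and the cycles still active have gap at most $2\cdot2^{-k}$. A cycle dropped in round $k$ has gap between $2^{-k}/2$ and $4\cdot2^{-k}$.

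Consider first the event that all rounds are accurate. The run-in has loss at most $C\sum_kn_k2^{-k}\le C\eps^2\sqrt H\log(1/\eps)\le C\eps\sqrt H$. If one cycle remains, it is a best cycle and the total loss is at most $C\eps\sqrt H$. This always happens under the hypothesis of (c), since then $\Delta_{(2)}>2u$.

If several cycles remain, let $L'$ be the loss incurred while $D$ is followed. Let $L^\circ$ be the loss of that run continued for a full $H$ periods. Then $L'\le L^\circ+v$, and the counter ensures that $L'\le CuH/\eps\le C\eps^{-3}\sqrt H$. If $D$ is interrupted, then $L'+v\ge uH/(2\eps)$, so the later loss is at most $2uH+C\le4\eps(L'+v)+C$. In all these cases
\begin{equation}
L\le(1+4\eps)\{\min(L^\circ,C\eps^{-3}\sqrt H)+2v\}+C\eps\sqrt H.\label{good}
\end{equation}
The right side is always nonnegative, and $L^\circ$ has the law of $L$ under $D$.

Now suppose that round $k$ is the first inaccurate one. The cycles dropped before round $k$ are controlled by the counter, and all others have gap at most $4\cdot2^{-k}$. Thus $L\le CuH/\eps+C2^{-k}H\le C2^{-k}H/\eps$. These events contribute at most
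\[
C\sum_{k\le k^*}\Big(\frac{4^k}H\Big)^2\frac{2^{-k}H}{\eps}\le C\eps^5\sqrt H
\quad\text{and}\quad
C\sum_{k\le k^*}\Big(\frac{4^k}H\Big)^2\frac{4^{-k}H^2}{\eps^2}\le C\eps^2H
\]
to $E[L]$ and $E[L^2]$, respectively. Together with (\ref{good}) and $L\ge-v$, this proves the three claims. The last part of (a) follows from $-v\le\bar r\le r_D(\theta)$. \qed

\subsection*{Appendix B}

The definitions of $g$ and of the gaps make sense on all of $\mathbb R^d$. Put $\omega=H^{-1/2}$ and
\[
\rho_e(z)=[\omega\{\Delta_e(z)+\omega\}]^{1/2}.
\]
Informally, this is the precision with which a regime can measure coordinate $e$ while keeping its loss of order $\sqrt H$.

\begin{alem}\label{cells}
For $\tau\ge1$, the set $\mc T$ has a partition into $M\le C\tau^{d+1}H^\nu$ cells with centers in $\mc T$, with the following property. If $z'$ is in the cell with center $z$, then $|z'_e-z_e|\le\rho_e(z)/\tau$ and $\rho_e(z)\le9\rho_e(z')$ for all $e$.
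\end{alem}

\noindent\textit{Proof.} Suppose $|z'_e-z_e|\le\rho_e(z)$ for all $e$. For $e\in\Gamma$ we have $\rho_e(z)\le\Delta_\Gamma(z)/2+\omega$, and so $|z'(\Gamma)-z(\Gamma)|\le\Delta_\Gamma(z)/2+\omega$. It follows that $|g(z')-g(z)|\le\omega$ and
\[
|\Delta_\Gamma(z')-\Delta_\Gamma(z)|\le\Delta_\Gamma(z)/2+2\omega .
\]
In particular, $1/3\le\rho_e(z')/\rho_e(z)\le3$.

Attach to each $z\in\mc T$ the box centered at $z$ with half-widths $\rho_e(z)/(10\tau)$, and take a maximal disjoint family of these boxes. The box of any $z'\in\mc T$ meets a chosen box. Assign $z'$ to the center $z$ of the first such box. Comparing through a common point shows that $\rho_e(z)$ and $\rho_e(z')$ are within a factor 9, and hence that $|z'_e-z_e|\le\rho_e(z)/\tau$.

The chosen boxes lie in $\mc T'=\{z\in[-1,2]^d:\Delta_{(2)}(z)\le4\tau\omega\}$, and the integral of $\prod_e\rho_e^{-1}$ over each is at least $c\tau^{-d}$. It remains to show that
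\begin{equation}
\int_{\mc T'}\prod_e\rho_e(z)^{-1}\,dz\le C\tau H^\nu.\label{vol}
\end{equation}
Identify cycles with their incidence vectors. In a strongly connected graph with $d'$ edges and $v'$ vertices, they span a space of dimension $d'-v'+1$. Let $J=d-v+1$. Given $z$, choose a basis of cycles $\Gamma_1,\ldots,\Gamma_J$ greedily in order of increasing gap, with gaps $0=y_1\le\cdots\le y_J$. Any $j$ independent cycles then include one with gap at least $y_j$. Two distinct cycles are independent, so $y_2=\Delta_{(2)}(z)$.

Let $y$ be the $(v-1+j)$th smallest of the edge gaps $\Delta_e(z)$. We claim that $y\ge y_j/(dv)$. Through each of the $v-1+j$ edges with the smallest gaps, choose a cycle with gap at most $y$. The union of these cycles has strongly connected components, at least $v-1+j$ edges and at most $v$ vertices. It therefore contains $j$ independent cycles, and one of them, $\Gamma'$, has gap at least $y_j$. The sum of the chosen cycles minus $\Gamma'$ is a nonnegative integer circulation. It is thus a sum of cycles and has nonnegative loss. Hence $y_j\le|\Gamma'|\Delta_{\Gamma'}\le dvy$, as claimed.

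Using $\rho_e\ge\omega$ for the $v+1$ smallest edge gaps and the claim for the others gives
\[
\prod_e\rho_e(z)^{-1}\le CH^{(v+1)/2}\prod_{j=3}^JH^{1/4}y_j^{-1/2}.
\]
There are finitely many ordered bases. For each, the $y_j=z(\Gamma_1)-z(\Gamma_j)$, $j\ge2$, are linearly independent linear functions of $z$. Integrating over $0\le y_2\le4\tau\omega$ and over bounded ranges of the other coordinates gives $C\tau H^{v/2+(J-2)/4}=C\tau H^\nu$. This is (\ref{vol}). \qed

\medskip
We use three classical facts \citep{achieser,devore}.
\begin{enumerate}
\item[(F1)] (Achieser.) Let $F$ be $2\pi$-periodic, real on the real line, and analytic with $|F|\le M$ on $|\mathrm{Im}\,\varphi|<y$. Then $F$ is within $(8/\pi)M\ee^{-ky}$ of a trigonometric polynomial of degree less than $k$, uniformly on the real line.
\item[(F2)] The de la Vall\'ee Poussin operator of order $k$ has norm at most 3 on continuous periodic functions. It preserves evenness, fixes trigonometric polynomials of degree at most $k$, and returns one of degree less than $2k$.
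\item[(F3)] (Bernstein.) A polynomial of degree $k$ that is bounded by 1 on $[-1,1]$ is bounded at $w\in\mathbb C$ by $|w+\sqrt{w^2-1}|^k$, with the branch of modulus at least 1.
\end{enumerate}

Let $P(x)$ be the expectation of a function, bounded by 1, of $h$ independent Bernoulli$(x)$ variables. With $x=\cos^2(\varphi/2)$ we have $|x|+|1-x|=\cosh(\mathrm{Im}\,\varphi)$. So $|P|\le\ee^{hy^2/2}$ on $|\mathrm{Im}\,\varphi|<y$. Even trigonometric polynomials in $\varphi$ are polynomials in $x$ of the same degree, and (F1) with $y=k/h$ gives
\begin{equation}
\inf_{\deg Q\le k}\ \sup_{[0,1]}|P-Q|\le3\ee^{-k^2/(2h)}.\label{degree}
\end{equation}

\begin{alem}\label{approx}
Let $b_e\ge1$ be integers and let $\Omega\ge1$. Let $P(\theta)$ be the expectation of a function, bounded by $B$, of independent Bernoulli variables, $2b_e$ of which have mean $\theta_e$. There is a polynomial $Q$, of degree at most $4\Omega\sqrt{b_e}$ in $\theta_e$, with $|Q|\le CB$ and $|P-Q|\le CB\ee^{-\Omega^2/4}$ on $[0,1]^d$. Moreover, for each $z\in\Theta$,
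\[
Q(\theta)=\sum_ja_j\prod_e\{\sqrt{b_e}(\theta_e-z_e)\}^{j_e},\qquad|a_j|\le CB\prod_e(C\Omega/j_e)^{j_e},
\]
where factors with $j_e=0$ equal 1.
\end{alem}

\noindent\textit{Proof.} Apply the operator in (F2), of order $\lceil\Omega\sqrt{b_e}\rceil$, in each angular coordinate in turn. The bounds on the degree and on $|Q|$ are immediate. The bound on $|P-Q|$ follows from (\ref{degree}) and a telescoping sum over the coordinates.

The function $\log|w+\sqrt{w^2-1}|$ vanishes on $[-1,1]$, is locally Lipschitz away from $\pm1$, and grows logarithmically. At $w=2(z_e+\zeta_e)-1$ with $z_e\in[\kappa,1-\kappa]$, it is therefore at most $C|\zeta_e|$. By (F3), applied in each coordinate,
\[
|Q(z+\zeta)|\le CB\exp\Big(C\Omega\sum_e\sqrt{b_e}|\zeta_e|\Big),\qquad\zeta\in\mathbb C^d .
\]
Cauchy's estimate with $\sqrt{b_e}|\zeta_e|=j_e/\Omega$ gives the bound on $a_j$. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{main}(i).} We may assume $p\le H$. Put $\eps=\ee^{-c_0\Lambda}$, with $c_0$ a small constant chosen below. The default regime is within $C\sqrt H$ of the optimum. We may therefore assume that $\Lambda$ exceeds any given constant, and so that $\eps$ is below any given constant. Since $p\ge\Lambda$, we have $q\ge cp$. Since $\Lambda H\le p^2$, a small $c_0$ ensures $4\Omega\sqrt H\le q$. All the statistics $U_{e,j}$ that we need then exist.

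\emph{Step 1: the polynomials.} Fix a regime $D$ within one stratum, and let $f_D=r_{D^\sharp}-r_{\bar D^\sharp}$. Run $D^\sharp$ and $\bar D^\sharp$ independently on the same profile $\theta$. Let $T$ be the total response under $\bar D^\sharp$ minus that under $D^\sharp$. Each total equals $Hg(\theta)-L$ plus a martingale with variance at most $H$. By Lemma \ref{screen}(b),
\[
E_\theta[T]=f_D(\theta),\qquad E_\theta[T^2]\le C\eps^{-6}H.
\]
For a center $z$, let $b_e=\min\{H,\lceil\tau^2/\rho_e(z)^2\rceil\}$. Let $F_z$ be the event that $|T|\le B$ and that neither run uses any edge $e$ more than $b_e$ times. Generate the responses from stacks drawn in advance, one for each edge and run. Then $T1_{F_z}$ depends only on the first $b_e$ entries of each stack. Apply Lemma \ref{approx} to $P_{D,z}(\theta)=E_\theta[T1_{F_z}]$ and call the result $Q_{D,z}$. By (\ref{tuning}), $|P_{D,z}-Q_{D,z}|\le C\eps\sqrt H$.

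\emph{Step 2: bias.} Fix a participant's profile $\theta$. Given her pilot estimate $Z$, the mean of $\phi(D)$ is $Q_{D,z}(\theta)$ if $Z$ is in the cell with center $z$, and 0 if $Z\notin\mc T$. We compare this with $f_D(\theta)$.

The event $\|Z-\theta\|_\infty>\tau\omega/4$ has probability at most $CH/(q\tau^2)=C\eps^{14}$. The error on it is at most $CB$, so it contributes at most $C\eps\sqrt H$. Assume now that this event does not occur, and recall that all gaps are 2-Lipschitz in the maximum norm.

If $Z\notin\mc T$, then $\Delta_{(2)}(\theta)>\tau\omega/2$, and $|f_D(\theta)|\le C\eps\sqrt H$ by Lemma \ref{screen}(c).

If $Z$ is in the cell with center $z$, then $\Delta_e(z)+\omega\le C\{\Delta_e(\theta)+\tau\omega\}$ by Lemma \ref{cells}. A run with $N_e>b_e$ must have $b_e<H$. By (\ref{visits}), it then satisfies
\[
\tau^2\sqrt H<N_e\{\Delta_e(z)+\omega\}\le C(L+2v+\tau\sqrt H).
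\]
As $\tau$ is large, this forces $L\ge\tau\sqrt H\ge B$. Chebyshev's inequality now gives $P_\theta(F_z^c)\le C\eps^{-6}H/B^2=C\eps^8$. By the Cauchy--Schwarz inequality, $|f_D(\theta)-P_{D,z}(\theta)|\le C\eps\sqrt H$.

Averaging over $G$, we conclude that for every regime $D=(D_1,\ldots,D_S)$,
\begin{equation}
|E[\phi(D)]-\{r_{D^\sharp}(G)-r_{\bar D^\sharp}(G)\}|\le C\eps\sqrt H.\label{bias}
\end{equation}

\emph{Step 3: sampling error.} Two independent uniform $j$-subsets of a $q$-set share exactly $i$ elements with probability at most $\binom ji(j/q)^i$. Expanding the square therefore gives
\[
E[U_{e,j}^2\mid\theta,Z]\le\{(\theta_e-z_e)^2+j/q\}^j.
\]
For a stratum $x$, a center $z$ and $j\in\{0,\ldots,q\}^d$, define
\[
V_{x,z,j}=1\{X=x,\ Z\text{ is in the cell of }z\}\prod_eb_e^{j_e/2}U_{e,j_e}.
\]
On that cell $b_e(Z_e-z_e)^2\le3$, so $b_e(\theta_e-z_e)^2\le6+2H(\theta_e-Z_e)^2$. Given $\theta$, the coordinates of $Z$ are independent, and Hoeffding's inequality gives $E|Z_e-\theta_e|^{2i}\le(Ci/q)^i$. The cells are disjoint, so
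\[
\sum_{x,z}E[V_{x,z,j}^2]\le E\prod_e\Big\{6+2H(\theta_e-Z_e)^2+\frac{Hj_e}q\Big\}^{j_e}\le\prod_e\Big(\frac{CHj_e}q\Big)^{j_e}.
\]
Each $\phi(D)$ is a linear combination of the $V_{x,z,j}$, with coefficients bounded as in Lemma \ref{approx} uniformly in $D$. The Cauchy--Schwarz inequality over the $SM$ pairs $(x,z)$ yields
\begin{align*}
E\sup_D\Big|\frac1n\sum_i\phi_i(D)-E[\phi(D)]\Big|
&\le CB\sqrt{\frac{SM}n}\ \bigg\{\sum_{i\ge0}\Big(\frac{C\Omega^2H}{qi}\Big)^{i/2}\bigg\}^d\\
&\le CB\sqrt{\frac{SM}n}\ \exp\Big(\frac{C\Omega^2H}q\Big).
\end{align*}
Here we used $\sum_i(y/i)^{i/2}\le\sum_i2^{-i/2}\{(2y)^i/i!\}^{1/2}\le\sqrt2\,\ee^y$. By Lemma \ref{cells} and (\ref{tuning}), the last bound is at most
\[
C\sqrt H\exp\{-\ell/2+C(H/p)\log(1/\eps)\}.
\]
Now $(H/p)\log(1/\eps)=c_0(H/p)\Lambda\le c_0\ell$ and $\Lambda\le\ell$. For small $c_0$, the sampling error is thus at most $C\sqrt H\ee^{-\ell/4}\le C\eps\sqrt H$.

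\emph{Step 4: conclusion.} Let $D_G$ be a nonrandomized optimal regime, and let $\widehat D$ be the output of Algorithm 1. By (\ref{bias}), Step 3 and Lemma \ref{screen}(a),
\[
E[r_{\widehat D}(G)]\le r_{D_G^\sharp}(G)+C\eps\sqrt H\le(1+C\eps)r_{D_G}(G)+C\eps\sqrt H .
\]
Comparison with the default regime gives $r_{D_G}(G)\le C\sqrt H$, and the result follows. \qed

\subsection*{Appendix C}

We use two standard facts. First, suppose that two populations give laws within $\xi$ in total variation for one participant's record, under every $p$-period assignment rule. Then the laws of the whole trial are within $n\xi$, under every design. To see this, change the population of one participant at a time. Condition on the design's randomization and on the strata and response stacks of the others. The design is then an assignment rule for that participant, and the trial data are a function of her record.

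Second, suppose $\theta,\theta'\in\Theta$ differ by at most $\gamma$ in each coordinate. Then the laws of an $H$-period record under any one regime are within $C\gamma\sqrt H$ in total variation. This follows from the chain rule for relative entropy and Pinsker's inequality.

\medskip
\noindent\textit{Proof of Theorem \ref{main}(ii).} We build populations in which the better of two schedules alternates along a fine grid of response rates. The alternation can be detected in $H$ periods but is nearly invisible in $p$ periods. The argument combines Assouad's method with moment matching, which \citet{vinayak} use for a single coin.

Let $\delta=1/(50v)$ and $h=\lfloor H/(8v)\rfloor$, and set
\[
w=\begin{cases}\min\{p+1,\lceil\ell+\log(H/p)\rceil\},&p\le c_1H,\\1,&p>c_1H,\end{cases}
\qquad\lambda=1+\frac{\bar pw}H,\qquad\eta=\frac{\delta}{13\sqrt{\bar pw}}.
\]
Since $1\le w\le2\bar p$, we have $(w+2)\eta\le\delta$. For $c_1$ small and $H_0$ large, we also have $h\eta\ge\pi$.

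\emph{Step 1: the grid.} Choose $t\in(0,\pi/2]$ with $\sin t=\pi/(h\eta)$, and let $\chi(b)=(1-b+b\ee^{\mathrm it})^h$ for $b\in[0,1]$. The argument of $\chi$ has derivative $h\sin t/|1-b+b\ee^{\mathrm it}|^2\ge\pi/\eta$. For a suitable constant $C_1$,
\[
|\chi(b)|\ge\cos^h(t/2)\ge\exp\{-C/(h\eta^2)\}\ge a:=\ee^{-C_1\lambda}.
\]
Every subinterval of $[0,1]$ of length $(w+2)\eta$ therefore contains points $b_0<\cdots<b_w$, with consecutive points at most $\eta$ apart, at which $\chi$ is real and $(-1)^j\chi(b_j)\ge a$.

Let $\alpha_j$ be probabilities proportional to $\prod_{i\ne j}|b_j-b_i|^{-1}$. The sum of these products is at least $(2/\eta)^w/w!$. The mean value theorem for divided differences then gives, for every real polynomial $P$,
\begin{equation}
\Big|\sum_j(-1)^j\alpha_jP(b_j)\Big|\le(\eta/2)^w\sup_{[b_0,b_w]}|P^{(w)}|.\label{dd}
\end{equation}
In particular, $\sum_j(-1)^j\alpha_j=0$.

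\emph{Step 2: the profiles.} Put $\gamma=c_2a/\sqrt H$ and $k=\lfloor c_3a^2\sqrt H\rfloor$. Here $c_2\le\delta$ is small, and $c_3$ is small relative to $c_2$.

Suppose first that $k\ge1$. Let $e_0$ be the loop $(1,\ldots,1)$. Let $\Gamma_1$ be a Hamiltonian cycle, taken to be the loop of treatment 2 if $m=0$. Fix an edge $e_1\in\Gamma_1$, and call the $d-v-1$ edges outside $\Gamma_1\cup\{e_0\}$ \emph{markers}. A \emph{type} $u$ consists of
\begin{itemize}
\item an interval of length $(w+2)\eta$ in $[0.7,0.7+\delta]$ for $e_1$, with its points $b_j$ and weights $\alpha_j$;
\item a value in $[0.7,0.7+\delta]$ for each other edge of $\Gamma_1$;
\item a value in $[0.25,0.3]$ for each marker.
\end{itemize}
In each coordinate we allow as many choices as possible, separated by $C\sqrt{\lambda/H}$ on $\Gamma_1$ and by $C\sqrt{\lambda/k}$ on the markers. By Hoeffding's inequality, $C$ can be chosen so that $h$ responses on each edge of $\Gamma_1$ and $k$ on each marker identify the type with error probability at most $a/4$. Since $(w+2)\eta\le(H/\bar p)\sqrt{\lambda/H}$, the number $M$ of types is at least $c(\bar p/H)(H/\lambda)^{v/2}(k/\lambda)^{(d-v-1)/2}$. Hence
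\begin{equation}
M\ge\ee^{-C\lambda}(\bar p/H)H^\nu.\label{types}
\end{equation}
For $s\in\{-1,0,1\}$, the profile $\theta(u,j,s)$ has the values given by $u$, with $\theta_{e_1}=b_j$ and $\theta_{e_0}=\theta(\Gamma_1)+s\gamma$. Let $N$ be the number of uses of $e_0$. Every cycle other than $\Gamma_1$ and $e_0$ contains a marker, so its mean is at most $0.7+2\delta-0.4/v<0.7$. The cycle decomposition shows that every treatment sequence satisfies
\begin{equation}
\sum_{i=1}^H\theta_{W_i}\le H\theta(\Gamma_1)+s\gamma N+Ck.\label{reward}
\end{equation}

If $k=0$, use a single type with no carryover. Take one interval as above, and let the response probability be $b_j+s\gamma$ under treatment 1 and $b_j$ under every other treatment. Let $\Gamma_1$ be the loop of treatment 2, count every period on treatment 2 as a use of $e_1$, and let $N$ be the number of periods on treatment 1. Then (\ref{reward}) holds with equality. Also (\ref{types}) holds with $M=1$, because $k=0$ implies $H\le\ee^{C\lambda}$.

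For $\sigma\in\{-1,1\}^{S\times M}$ and $\beta\in(0,1]$, define $G_\sigma$ as follows. The stratum $X$ is uniform. With probability $1-\beta$, all coordinates of $\theta$ equal $1/2$. Otherwise draw $u$ uniformly and $j$ from $(\alpha_j)$, and take $\theta(u,j,s)$ with $s=(-1)^j\sigma_{X,u}$. The number $\mu=HE[\theta(\Gamma_1)]$ does not depend on $\sigma$.

\emph{Step 3: a regime that knows $\sigma$.} Traverse $\Gamma_1$ a total of $2h$ times and an Euler circuit $k$ times. This takes a fixed number of periods, at most $H/2$. Estimate the type by $\widehat u$, using the first $h$ traversals and the circuits. Let $R$ be the number of responses on $e_1$ in the other $h$ traversals. With probability $\{1+\sigma_{X,\widehat u}\cos(tR)\}/2$, give treatment 1 for the remaining periods. Otherwise follow $\Gamma_1$.

Condition on the component of probability $\beta$. We have $E[\cos(tR)\mid\theta]=\chi(b_j)$ and $\sum_j(-1)^j\alpha_j=0$. Allowing for errors in $\widehat u$, we get $E[s1\{\text{treatment 1 is chosen}\}]\ge a/2-a/4$. The circuits and any unfinished traversal cost at most $Ck$. Therefore
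\begin{equation}
\max_D\mc V_{G_\sigma}(D)\ge\mu+\beta(\gamma Ha/8-Ck).\label{oracle}
\end{equation}

\emph{Step 4: the trial reveals little about $\sigma$.} Fix a stratum $x$, a type $u$, a $p$-period assignment rule and an event. Let $P_\pm(b)$ be the probability of the event when $s=\pm1$ and $b_j$ is replaced by $b$. Reversing $\sigma_{x,u}$ changes its probability by
\[
\frac{\beta}{SM}\Big|\sum_j(-1)^j\alpha_j(P_+-P_-)(b_j)\Big|.
\]
The coordinates of the profile lie in $[1/4,3/4]$ and are affine in $b$, with slopes in $[0,1]$. So $P_\pm$ have degree at most $p$, and by (\ref{dd}) the change is zero if $w=p+1$.

Suppose $p\le c_1H$ and $w\le p$. Replacing $b$ by $b+\zeta$, with $\zeta$ complex and $|\zeta|\le1/8$, gives $|\theta_e|+|1-\theta_e|\le1+5|\zeta|^2$ for every $e$. Summing over records one period at a time gives $|P_\pm(b+\zeta)|\le\exp(5p|\zeta|^2)$. Cauchy's estimate with radius $\sqrt{w/p}/8$ yields $|P_\pm^{(w)}(b)|\le(9\sqrt{pw})^w$. By (\ref{dd}), the change is at most $2\beta\ee^{-w}/(SM)$.

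If $p>c_1H$, the change is trivially at most $\beta/(SM)\le3\beta\ee^{-w}/(SM)$.

Take $\beta=1$ if $w=p+1$, and $\beta=\min\{1,aSM\ee^w/(96n)\}$ otherwise. Under any design, reversing one entry of $\sigma$ then changes the law of the trial by at most $a/32$ in total variation.

\emph{Step 5: conclusion.} For a regime $D$, put $f_{x,u}(D)=\sum_j(-1)^j\alpha_jE^{D_x}_{\theta(u,j,0)}[N]$. This lies in $[-H,H]$ and does not involve $\sigma$. Replacing $s$ by 0 changes the mean of $N$ by at most $C\gamma H^{3/2}$. So (\ref{reward}) gives
\[
\mc V_{G_\sigma}(D)\le\mu+\beta\Big\{\frac{\gamma}{SM}\sum_{x,u}\sigma_{x,u}f_{x,u}(D)+C\gamma^2H^{3/2}+Ck\Big\}.
\]
Let $\sigma$ be uniform. By Step 4, every estimator has $E[\sigma_{x,u}f_{x,u}(\widehat D)]\le Ha/32$. Choose $c_2$ so that $C\gamma^2H^{3/2}\le\gamma Ha/32$, and then $c_3$ so that $2Ck\le\gamma Ha/32$. Subtracting from (\ref{oracle}),
\[
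\mc R(n,p,H)\ge\beta\gamma Ha/32\ge\beta\ee^{-C\lambda}\sqrt H .
\]
By (\ref{types}), $\beta\ge\ee^{-C\lambda}\min\{1,(\bar p/H)\ee^{w-\ell}\}$.

If $p\le c_1H$, the choices of $w$ and $\beta$ give $\beta\ge\ee^{-C\lambda}$. Moreover, $\lambda\le1+\Lambda+(p/H)\{1+\log(H/p)\}\le\Lambda+2$. If $p>c_1H$, then $\lambda\le2$ and $\beta\ge c\,\ee^{-\ell}$. In this case $n\le\ee^H$ gives $\ell\le H$, and hence $\Lambda\ge c_1^2\ell$. The theorem follows in both cases. \qed

\medskip
\noindent\textit{Proof of Corollary \ref{iff}.} The default regime gives $\mc R_0(H)\le C\sqrt H$. Theorem \ref{main}(ii) gives $\mc R_0(H)\ge\mc R(1,1,H)\ge c\sqrt H$. By Theorem \ref{main}, the ratio tends to zero exactly when $\Lambda\to\infty$. This is equivalent to the two stated conditions. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{nothing}.} We perturb a least favorable population so that the fine digits of $g(\theta)$ name the patient's best cycle. The key to this code is hidden from the trial by additive secret sharing.

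Use a single stratum. There are finitely many nonrandomized regimes, and their risks are continuous on the compact set $\Theta$. By the minimax theorem, there is a distribution $G^*$ with
\[
\inf_Dr_D(G^*)=\inf_D\sup_\theta r_D(\theta)\ge\mc R_0(H)-v .
\]
Let $y=p\min\{p,\log(2n)\}$ and $k=\lceil(yH)^{1/4}\rceil$, so that $k=o(\sqrt H)$. For large $H$, either $k\ge p$, or
\begin{equation}
n\ee^{-k^2/(2p)}\le(2n)^{1-\sqrt{H/y}/2}=o(1).\label{shares}
\end{equation}
Fix $\alpha\in(0,1)$ and $\eps\in(0,\eps_0]$, and put $\zeta=\alpha/\{2(k+1)\}$. Number the cycles $0,\ldots,|\mc C|-1$, and let $i(\vartheta)$ be the first best cycle for a profile $\vartheta$.

For $\varphi\in[0,1)$, define $G_\varphi$ as follows. Draw $\vartheta\sim G^*$ and independent uniform variables $U_1,\ldots,U_k$ on $[0,1)$. Set
\[
u=\frac14+\frac{U_0+\cdots+U_k}{2(k+1)},\qquad\theta_e=(1-\alpha)\vartheta_e+\alpha u .
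\]
Then $\theta\in\Theta$ has the same best cycles as $\vartheta$, and $g(\theta)=(1-\alpha)g(\vartheta)+\alpha/4+\zeta\sum_jU_j$. Let $U_0\in[0,1)$ be the unique number for which
\begin{equation}
g(\theta)/\zeta\equiv\varphi+i(\vartheta)/|\mc C|\pmod1 .\label{code}
\end{equation}
A response under $\theta$ can be generated from one under $\vartheta$ by replacing it, with probability $\alpha$, by a Bernoulli$(u)$ variable.

\emph{The trial does not reveal $\varphi$.} Given $\vartheta$, any $k$ of $U_0,\ldots,U_k$ are independent and uniform. So the first $k$ conditional moments of $u$ do not depend on $\varphi$. Given $\vartheta$ and $u$, the probability of an event in a participant's record is the expectation of a bounded function of $p$ Bernoulli$(u)$ variables. It is a polynomial in $u$ of degree at most $p$, and (\ref{degree}) applies with $h=p$. By (\ref{shares}), the laws of the trial under $G_\varphi$ and $G_0$ are within $o(1)$ in total variation, uniformly over $\varphi$ and over designs.

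\emph{Without $\varphi$, almost nothing is gained.} If $\varphi$ is uniform, then $u$ is independent of $\vartheta$. For any $D$, a regime $D'$ facing $\vartheta$ can draw $u$, replace responses as above, and simulate $D$. Since $g(\theta)-\theta_e=(1-\alpha)\{g(\vartheta)-\vartheta_e\}$,
\[
\int_0^1r_D(G_\varphi)\,d\varphi=(1-\alpha)r_{D'}(G^*)\ge(1-\alpha)\{\mc R_0(H)-v\}.
\]
Apply this to the screened version $\widehat D^\sharp$ of any estimator, with data drawn under $G_0$. By Lemma \ref{screen}(b), $|r_{\widehat D^\sharp}|\le C\eps^{-3}\sqrt H$. Drawing the data under $G_\varphi$ instead therefore changes its mean by $o(\sqrt H)$. Lemma \ref{screen}(a) and $\mc R_0(H)\le C\sqrt H$ now give
\[
\int_0^1E_{G_\varphi}[r_{\widehat D}(G_\varphi)]\,d\varphi\ge\mc R_0(H)-C(\alpha+\eps)\sqrt H-o(\sqrt H).
\]

\emph{With $\varphi$, the loss is small.} Run the default regime for the horizon $h=\lceil k\sqrt H\rceil$, which satisfies $k^2\ll h\ll H$. The mean response estimates $g(\theta)$ with mean square error at most $C/h=o(\zeta^2)$. By (\ref{code}), rounding it to the nearest point of $\zeta(\varphi+\mathbb Z/|\mc C|)$ identifies $i(\vartheta)$ with probability tending to 1, uniformly. Follow the identified cycle thereafter. This regime has $E_\theta[\min(L,C\eps^{-3}\sqrt H)]=o(\sqrt H)$. By Lemma \ref{screen}(a), its screened version shows that $\min_Dr_D(G_\varphi)\le C\eps\sqrt H+o(\sqrt H)$, uniformly in $\varphi$.

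Subtracting, we get $\mc R(n,p,H)\ge\mc R_0(H)-C(\alpha+\eps)\sqrt H-o(\sqrt H)$. We also have $\mc R\le\mc R_0$ and $\mc R_0\ge c\sqrt H$. Letting $\alpha$ and $\eps$ tend to zero completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{parallel}.} Fix an integer $R\ge4$. Put $\gamma=c_4/\sqrt H$ and $b_j=1/2+j\gamma$ for $0\le j<R$. These lie in $[1/2,3/4]$ for large $H$. For $\sigma=\pm1$, let $G_\sigma$ have one stratum and no carryover. Draw $j$ uniformly. The response probability is $b_{(j+\sigma)\bmod R}$ under treatment 1 and $b_j$ under every other treatment. The response probability under any single treatment has the same distribution in both populations. A parallel trial therefore has the same law under both.

For $1\le j\le R-2$, let $\theta^\pm$ be the two profiles, and let $N$ be the number of periods on treatment 1. If $c_4$ is small, every regime satisfies
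\[
r_D(\theta^+)+r_D(\theta^-)=\gamma\{H-E_{\theta^+}[N]+E_{\theta^-}[N]\}\ge\gamma H/2 .
\]
Without carryover, $r_D\ge0$. Hence, for any estimator, $E[r_{\widehat D}(G_\sigma)]\ge c_4\sqrt H/8$ for at least one $\sigma$.

For each $\sigma$, some constant treatment has $L=0$ for all but one value of $j$. By Lemma \ref{screen}(a), its screened version $D$ has $r_D(G_\sigma)\le C(\eps+\eps^{-3}/R)\sqrt H$. Choose $\eps$ small and then $R$ large, so that this is at most $c_4\sqrt H/16$. Then $\mc R_{\mathrm{par}}(n,p,H)\ge c_4\sqrt H/16$. \qed

\end{document}
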